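# Double Double Descent from One Random Angle: A Short Proof of the Generalization Error Formula for Parameter Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the formula of Dar and Baraniuk for the generalization error of a linear regression task in which some parameters are copied from the solution of another task. We give a short, self-contained proof that covers the underparameterized regime, the overparameterized regime, and the divergence between them. When the noise is appended to the data matrix as one more column, the test error of the interpolating solution becomes the squared length of a null vector. The Pythagorean theorem then reduces both its signal part and its noise part to one elementary fact about the angle between a fixed vector and a random subspace. No Wishart matrix or inverse Gram matrix is needed. The same fact gives the bias and variance of the transferred parameters, where it corrects one term of the original variance formula.

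## 1. Introduction

Transfer learning [12] uses a model trained on a source task to help learn a target task, often by copying some of its parameters and keeping them fixed. The models involved are frequently overparameterized. Their test error may then follow a *double descent* curve [1], which peaks when the number of free parameters is near the number of examples and falls again beyond that point.

Dar and Baraniuk [5] combined these two themes for a pair of Gaussian linear regression tasks. Their main result [5, Theorem 3.1] gives the exact error of the target task for an arbitrary layout of free, transferred, and zeroed parameters. The error has one peak due to the target task and inherits a second from the source task. Their proof expands the error into several terms and evaluates them using two random matrix computations: the mean of a random projection, and the mean of the pseudoinverse of a Wishart matrix.

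In this paper we show that the second computation can be dropped. With one extra coordinate for the noise, an interpolating solution satisfies

$$
\text{test error}=(\text{free signal})^2\cos^2\psi+\frac{(\text{effective noise})^2}{\cos^2\varphi},
$$

where each of $\psi,\varphi$ is the angle between a fixed vector and the null space of a Gaussian matrix. One lemma therefore evaluates both terms. The underparameterized regime follows by transposition.

### 1.1. Related Work

For a single task, the error formula is due to Breiman and Freedman [4] in the underparameterized regime and to Belkin, Hsu, and Xu [2] in the overparameterized regime. Treating omitted features as noise, and using the orthogonality of the minimum norm solution to the null space, both appear in [2]. We borrow these two steps. Ju et al. [9, Theorem 2] obtained the corresponding transfer formula in a model with common and task-specific features. Dar, LeJeune, and Baraniuk [6] and Boharon and Dar [3] studied a different mechanism, in which the transfer acts through a penalty.

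Our random angle lemma is classical. Its proof exchanges the randomness of a subspace for that of a vector, as in Dasgupta and Gupta [7]. The same exchange is used in [2] for concentration of the signal term. Angles have also long been used to interpret Hotelling's $T^2$ statistic [8, 10].

The closest relative of our treatment of the noise is due to Mourtada [11, Theorem 2 and Lemma 1]. He uses the Sherman–Morrison formula to express the risk of ordinary least squares through the leverage of an added example. The zero-signal case of our identity is a transposed form of his lemma. Our contribution is to obtain the whole error from one orthogonal decomposition of the enlarged null space, so that a single lemma suffices.

### 1.2. Paper Organization

Section 2 recalls the model. Section 3 states the error formula and evaluates its transfer term. Section 4 compares our proof with the earlier ones, and Section 5 concludes. Appendices A.1–A.2 contain the entire proof of the main theorem, and Appendix A.3 treats the transfer term.

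## 2. Parameter Transfer between Two Regression Tasks: Problem Definition

We use the model of [5]. A vector or matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. Such a matrix has full rank almost surely, and orthogonal transformations preserve its law. A set in a subscript selects coordinates of a vector or columns of a matrix. We write $P_K$ for the orthogonal projection onto a subspace $K$. The pseudoinverse of $A$ is $A^+$, so $A^+y$ is the least squares solution of minimum $\ell_2$-norm.

### 2.1. Source Task: Data and Solution

The source data are $\tilde n\ge1$ examples arranged as

$$
v=Z\theta+\xi,
$$

where $Z\in\mathbb R^{\tilde n\times d}$ is standard Gaussian and $\xi\sim\mathcal N(0,\sigma_\xi^2I)$ with $\sigma_\xi>0$. A set $\mathcal S$ of $\tilde p$ coordinates is fitted, giving $\hat\theta_{\mathcal S}=Z_{\mathcal S}^+v$ and $\hat\theta_{\mathcal S^c}=0$.

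### 2.2. Target Task: Data and Solution with Transferred Parameters

The target data are $n\ge1$ examples arranged as

$$
y=X\beta+\epsilon,
$$

where $X\in\mathbb R^{n\times d}$ is standard Gaussian and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$ with $\sigma_\epsilon>0$. The tasks are linked by $\theta=H\beta+\eta$, with deterministic $H,\beta$ and $\eta\sim\mathcal N(0,\sigma_\eta^2I)$. The elements $X,\epsilon,Z,\xi,\eta$ are independent.

The coordinates are partitioned into a free set $\mathcal F$ of size $p$, a transferred set $\mathcal T\subseteq\mathcal S$ of size $t$, and a zeroed set $\mathcal Z$. The target solution is

$$
\hat\beta_{\mathcal F}=X_{\mathcal F}^+\big(y-X_{\mathcal T}\hat\theta_{\mathcal T}\big),\qquad
\hat\beta_{\mathcal T}=\hat\theta_{\mathcal T},\qquad
\hat\beta_{\mathcal Z}=0 .
$$

Since the inputs are isotropic, its expected squared error on a fresh example is

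$$
\mathcal E_{\rm out}=\sigma_\epsilon^2+\mathbb E\|\hat\beta-\beta\|^2 .
$$

## 3. Double Descent in Transfer Learning via a Random Angle

### 3.1. The Generalization Error of the Target Task

The following is the main theorem of [5].

**Theorem 3.1.** *Fix a layout $\{\mathcal S,\mathcal F,\mathcal T,\mathcal Z\}$ with $(n,p)\ne(1,0)$. Then*

$$
\mathcal E_{\rm out}=
\begin{cases}
\dfrac{n-1}{n-p-1}\Big(\|\beta_{\mathcal Z}\|^2+\sigma_\epsilon^2+\mathcal E_{\rm transfer}\Big) & \text{for } p\le n-2,\\[2mm]
\infty & \text{for } n-1\le p\le n+1,\\[2mm]
\dfrac{p-1}{p-n-1}\Big(\|\beta_{\mathcal Z}\|^2+\sigma_\epsilon^2+\mathcal E_{\rm transfer}\Big)+\Big(1-\dfrac np\Big)\|\beta_{\mathcal F}\|^2 & \text{for } p\ge n+2,
\end{cases}
\tag{3.1}
$$

*where*

$$
\mathcal E_{\rm transfer}=\mathbb E\|\hat\theta_{\mathcal T}-\beta_{\mathcal T}\|^2
=\underbrace{\|\mathbb E\hat\theta_{\mathcal T}-\beta_{\mathcal T}\|^2}_{\mathrm{Bias}^2_{\mathcal T}}
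+\underbrace{\mathbb E\|\hat\theta_{\mathcal T}-\mathbb E\hat\theta_{\mathcal T}\|^2}_{\mathrm{Var}_{\mathcal T,\mathcal S}} .
\tag{3.2}
$$

The proof is given in Appendices A.1–A.2. It applies to any transferred vector that is independent of the target data.

The second equality in (3.2) is the usual bias–variance identity, read as $\infty$ when $\hat\theta_{\mathcal T}$ is not square integrable. The exclusion of $(n,p)=(1,0)$ is tacit in [5] and is necessary. For $p=0$ nothing is fitted, so $\mathcal E_{\rm out}=\|\beta_{\mathcal Z}\|^2+\sigma_\epsilon^2+\mathcal E_{\rm transfer}$ for every $n$.

### 3.2. The Bias and Variance of the Transferred Parameters

Applied to the source task, the same tools evaluate (3.2) and exhibit the second peak (see Appendix A.3).

**Corollary 3.2.** *Let $t\ge1$, $r=\min\{1,\tilde n/\tilde p\}$, and $\zeta_{\mathcal A}=\|(H\beta)_{\mathcal A}\|^2$ for a coordinate set $\mathcal A$. If $|\tilde p-\tilde n|\le1$, then $\mathcal E_{\rm transfer}=\infty$. Otherwise,*

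$$
\mathrm{Bias}^2_{\mathcal T}=\|(rH\beta-\beta)_{\mathcal T}\|^2,\qquad
\mathrm{Var}_{\mathcal T,\mathcal S}=\Gamma+rt\left(\sigma_\eta^2+\frac{\zeta_{\mathcal S^c}+(d-\tilde p)\sigma_\eta^2+\sigma_\xi^2}{|\tilde p-\tilde n|-1}\right),
$$

*where $\Gamma=0$ for $\tilde p<\tilde n$, and*

$$
\Gamma=r(1-r)\,\frac{\tilde p\,t\,\zeta_{\mathcal S}+(\tilde p-2)\zeta_{\mathcal T}}{(\tilde p-1)(\tilde p+2)}\qquad\text{for }\tilde p>\tilde n .
\tag{3.3}
$$

These expressions agree with [5, Corollary 3.2] except for (3.3). After rearrangement, the term given there is

$$
r(1-r)\,\frac{\tilde p\,t\,\zeta_{\mathcal S}-\zeta_{\mathcal T}}{\tilde p^2-1}.
\tag{3.4}
$$

The difference appears to come from using moments of complex Haar matrices for real data. A small case decides between the two. Take $\tilde n=1$, $\tilde p=d=3$, $\mathcal T=\{1\}$, and $H\beta=e_1$. Then $\Gamma$ is the variance of $\omega^2$, where $\omega$ is a coordinate of a uniform point on the unit sphere in $\mathbb R^3$. As $\omega$ is uniform on $[-1,1]$, this variance is $1/5-1/9=4/45$. Formula (3.3) gives $4/45$, while (3.4) gives $1/18$.

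The correction does not affect Theorem 3.1. It also leaves the average over random layouts in [5] unchanged, because (3.3) and (3.4) are linear in $(\zeta_{\mathcal S},\zeta_{\mathcal T})$ and coincide when $\zeta_{\mathcal T}=t\zeta_{\mathcal S}/\tilde p$.

## 4. Why is the Proof Simpler?

The shortest earlier route that we know is already shorter than the proof in [5]: condition on the transferred parameters, then follow [2]. That argument quotes the law of the diagonal of an inverse Wishart matrix. It can be made self-contained through the negative second moment identity [13, Lemma A.4], so we include this completed version in the comparison.

| Part of the error | Proof in [5] | Conditioning and [2], completed | This paper |
|---|---|---|---|
| Transferred parameters | Two expansions around their mean | Absorbed into the noise | Absorbed into the noise |
| Signal term | Mean of a random projection | Mean of a random projection | Lemma A.1 |
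| Noise term | Mean of an inverse Wishart matrix, quoted | Write the pseudoinverse through the inverse Gram matrix; reduce to its trace; identify its diagonal entries with inverse squared distances; find the law of these distances | Lemma A.1 again |
| Case $p<n$ | Construction quoted from [4] | Transposition | Transposition |

Both self-contained routes use the Pythagorean theorem once and compute the mean of an inverse chi-square variable. In [2], the Pythagorean step separates the signal from the noise and leaves the noise as a new random matrix problem. Taken in one more dimension, the same step also expresses the noise term through the length of a projection. This is the quantity already needed for the signal term, so the four steps in the noise row disappear.

## 5. Conclusions

We have derived the Dar–Baraniuk formula from one orthogonal decomposition and the law of one random angle. The mean of the squared cosine gives the signal lost to overparameterization. The mean of its reciprocal gives the amplification of the noise, including the interpolation peak. Its variance gives the remaining term in the error of the transferred parameters.

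## Appendix A. Proofs for Section 3

### A.1. An Auxiliary Result on a Random Angle

**Lemma A.1.** *Let $G$ be an $n\times m$ standard Gaussian matrix with $m\ge n\ge1$, and put $k=m-n$. For a fixed unit vector $a\in\mathbb R^m$, let $C=\|P_{\ker G}\,a\|^2$. Then $C$ has the law of $V/(U+V)$ for independent $U\sim\chi^2_n$ and $V\sim\chi^2_k$. Moreover,*

$$
\mathbb E\,C=\frac km,\qquad
\mathbb E\,\frac1C=
\begin{cases}
1+\dfrac{n}{k-2}&\text{for }k\ge3,\\[1mm]
\infty&\text{for }k\le2 .
\end{cases}
$$

*Proof.* By rotation invariance, the law of $C$ does not depend on $a$. We may therefore take $a=h/\|h\|$, with $h$ standard Gaussian and independent of $G$. Given $G$, the squared lengths $U$ and $V$ of the components of $h$ in $(\ker G)^\perp$ and $\ker G$ are independent $\chi^2_n$ and $\chi^2_k$ variables, and $C=V/(U+V)$.

Since $V$ consists of $k$ of the $m$ exchangeable squares in $U+V$, we have $\mathbb E\,C=k/m$. Independence gives $\mathbb E[1/C]=1+n\,\mathbb E[1/V]$. If $k=0$, then $V=0$. Otherwise, in polar coordinates,

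$$
\mathbb E\,\frac1V=\frac{\int_0^\infty\rho^{k-3}e^{-\rho^2/2}\,d\rho}{\int_0^\infty\rho^{k-1}e^{-\rho^2/2}\,d\rho}.
$$

This is infinite for $k=1,2$, and equals $1/(k-2)$ for $k\ge3$ by integration by parts. ∎

### A.2. Proof of Theorem 3.1

The case $p=0$ was settled after the statement, so let $p\ge1$. Define the symmetric function

$$
\kappa(n,p)=1+\frac{\min\{n,p\}}{|n-p|-1}\quad\text{for }|n-p|\ge2,\qquad \kappa(n,p)=\infty\quad\text{otherwise}.
$$

Condition on $\hat\theta_{\mathcal T}$, and put

$$
A=X_{\mathcal F},\qquad b=\beta_{\mathcal F},\qquad w=\hat\beta_{\mathcal F},\qquad
s=\big(\|\beta_{\mathcal Z}\|^2+\sigma_\epsilon^2+\|\hat\theta_{\mathcal T}-\beta_{\mathcal T}\|^2\big)^{1/2}>0 .
$$

The vector $X_{\mathcal T}(\beta_{\mathcal T}-\hat\theta_{\mathcal T})+X_{\mathcal Z}\beta_{\mathcal Z}+\epsilon$ equals $sg$, with $g$ standard Gaussian and independent of $A$. Hence

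$$
w=A^+(Ab+sg),\qquad
\sigma_\epsilon^2+\|\hat\beta-\beta\|^2=\|u\|^2,\quad\text{where } u=(b-w,\;s)\in\mathbb R^{p+1}.
$$

**The case $p\ge n$.** Almost surely $A$ is onto, so $Aw=Ab+sg$. This says that $u$ lies in $K=\ker[A\ \ g]$.

Let $q=P_Ke_{p+1}$. The inner product of $q$ with any vector of $K$ is the last coordinate of that vector. Thus $\langle u,q\rangle=s$, so $q\ne0$, and the orthogonal complement of $q$ in $K$ is $\ker A\times\{0\}$. The minimum norm solution $w$ is orthogonal to $\ker A$, so the component of $u$ in this complement is $(P_{\ker A}b,\,0)$. By the Pythagorean theorem,

$$
\|u\|^2=\|P_{\ker A}\,b\|^2+\frac{s^2}{\|P_K\,e_{p+1}\|^2}.
\tag{A.1}
$$

Lemma A.1, applied to $A$ and to $[A\ \ g]$, gives

$$
\mathbb E\|u\|^2=\Big(1-\frac np\Big)\|b\|^2+s^2\kappa(n,p).
\tag{A.2}
$$

**The case $p<n$.** The derivation of (A.2) holds for any $b$ and any $s>0$. Taking $b=0$ and $s=1$ shows that

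$$
1+\mathbb E\|A^+g\|^2=\kappa(n,p)
\tag{A.3}
$$

whenever $p\ge n$. The left side equals $1+\mathbb E\|A^+\|_F^2$, which is symmetric in $n,p$ because $(A^T)^+=(A^+)^T$. So (A.3) also holds for $p<n$. In that case $A$ is almost surely injective, so $w-b=sA^+g$ and

$$
\mathbb E\|u\|^2=s^2\kappa(n,p).
\tag{A.4}
$$

Finally, average (A.2) and (A.4) over $\hat\theta_{\mathcal T}$, using $\mathbb E\,s^2=\|\beta_{\mathcal Z}\|^2+\sigma_\epsilon^2+\mathcal E_{\rm transfer}$. All terms are nonnegative, so this is valid for infinite values too. The result is (3.1). ∎

### A.3. Proof of Corollary 3.2

Write $m=\tilde p$, $B=Z_{\mathcal S}$, $P=B^+B$, and $\mu=(H\beta)_{\mathcal S}$. Absorbing the omitted features into the noise gives

$$
\hat\theta_{\mathcal S}=P\mu+P\eta_{\mathcal S}+\tilde s\,B^+g,\qquad
\tilde s^2=\|\theta_{\mathcal S^c}\|^2+\sigma_\xi^2,
\tag{A.5}
$$

where $g$ is standard Gaussian and $B,\eta,g$ are independent.

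**The noise term.** The law of $B^+g$ is rotation invariant, so its coordinates have equal second moments. By (A.3),

$$
\mathbb E\|(\tilde sB^+g)_{\mathcal T}\|^2
=\frac tm\big(\kappa(\tilde n,m)-1\big)\big(\zeta_{\mathcal S^c}+(d-m)\sigma_\eta^2+\sigma_\xi^2\big).
\tag{A.6}
$$

Given $B$ and $\eta$, the last term of (A.5) is centered and the first two are constant. Thus (A.6) is a lower bound on $\mathcal E_{\rm transfer}$, which is therefore infinite when $|m-\tilde n|\le1$.

Assume now that $|m-\tilde n|\ge2$, so that $(\kappa(\tilde n,m)-1)/m=r/(|m-\tilde n|-1)$. Since $P\eta_{\mathcal S}$ is centered given $B$, the three terms of (A.5) are uncorrelated and only the first can have nonzero mean. If $m<\tilde n$, then $P=I$ and the corollary follows.

**The projection terms for $m>\tilde n$.** For a unit vector $a$, write $Pa=ca+f$ with $f\perp a$. Then $c=\|Pa\|^2$ and $\|f\|^2=c(1-c)$.

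By Lemma A.1, $\mathbb E\,c=r$ and $c$ has the law of $U/(U+V)$, with independent $U\sim\chi^2_{\tilde n}$ and $V\sim\chi^2_{m-\tilde n}$. The direction and length of a standard Gaussian vector are independent, so this ratio is independent of $U+V$. Consequently,

$$
\mathbb E[c(1-c)]=\frac{\mathbb E[UV]}{\mathbb E(U+V)^2}=\frac{m\,r(1-r)}{m+2},\qquad
\operatorname{Var}c=r(1-r)-\mathbb E[c(1-c)]=\frac{2r(1-r)}{m+2}.
$$

The law of $(c,f)$ is unchanged when an orthogonal map of $a^\perp$ acts on $f$. Hence $\mathbb Ef=\mathbb E[cf]=0$ and

$$
\mathbb E[ff^T]=\frac{\mathbb E[c(1-c)]}{m-1}\,(I-aa^T).
$$

It follows that $\mathbb EP=rI$. Adding $(\operatorname{Var}c)\,aa^T$ to the last display and rescaling gives the known covariance of a projected vector (compare [14, Lemma 19]):

$$
\operatorname{Cov}(P\mu)=\frac{r(1-r)}{(m-1)(m+2)}\Big(m\|\mu\|^2I+(m-2)\mu\mu^T\Big).
$$

Its diagonal entries in $\mathcal T$ sum to (3.3). Also, $\operatorname{Cov}(P\eta_{\mathcal S})=\sigma_\eta^2\,\mathbb EP=r\sigma_\eta^2I$ contributes $rt\sigma_\eta^2$. Adding (A.6) gives the stated variance, and $\mathbb E\hat\theta_{\mathcal S}=r\mu$ gives the stated bias. ∎

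## References

Statement numbers refer to the arXiv versions where these are listed.

[1] M. Belkin, D. Hsu, S. Ma, and S. Mandal, *Reconciling modern machine-learning practice and the classical bias–variance trade-off*, Proc. Natl. Acad. Sci. USA, 116 (2019).

[2] M. Belkin, D. Hsu, and J. Xu, *Two models of double descent for weak features*, SIAM J. Math. Data Sci., 2 (2020); arXiv:1903.07571.

[3] D. Boharon and Y. Dar, *Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing*, arXiv:2602.16531, 2026.

[4] L. Breiman and D. Freedman, *How many variables should be entered in a regression equation?*, J. Amer. Statist. Assoc., 78 (1983).

[5] Y. Dar and R. G. Baraniuk, *Double double descent: On generalization errors in transfer learning between linear regression tasks*, SIAM J. Math. Data Sci., 4 (2022); arXiv:2006.07002.

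[6] Y. Dar, D. LeJeune, and R. G. Baraniuk, *The common intuition to transfer learning can win or lose: Case studies for linear regression*, SIAM J. Math. Data Sci., 6 (2024).

[7] S. Dasgupta and A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003).

[8] H. Hotelling, *The generalization of Student's ratio*, Ann. Math. Statist., 2 (1931).

[9] P. Ju, S. Lin, M. S. Squillante, Y. Liang, and N. B. Shroff, *Generalization performance of transfer learning: Overparameterized and underparameterized regimes*, arXiv:2306.04901, 2023.

[10] Ø. Langsrud, *The geometrical interpretation of statistical tests in multivariate linear regression*, Statist. Papers, 45 (2004).

[11] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist., 50 (2022); arXiv:1912.10754, version of March 2020.

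[12] S. J. Pan and Q. Yang, *A survey on transfer learning*, IEEE Trans. Knowl. Data Eng., 22 (2010).

[13] T. Tao and V. Vu, with an appendix by M. Krishnapur, *Random matrices: Universality of ESDs and the circular law*, Ann. Probab., 38 (2010).

[14] *On the implicit adversariality of catastrophic forgetting in deep continual learning*, arXiv:2510.09181, 2025.
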